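# Discounting Makes Ordinal Feedback Cardinal: Optimal Rates for Linear Programming Reward Learning from Trajectory Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory comparisons reveal the order of returns, whereas planning in a stochastic environment requires the reward up to scale. The linear programming (LP) framework of Kim et al. (2024) uses comparisons without a preference model, and offers no optimality guarantee for the rewards it extracts from them. We show that discounting supplies such a guarantee. Once the effective horizon exceeds a threshold determined by the sampling chain and the reward class, two rewards at angle $\theta$ rank a random pair of length-$H$ trajectories differently with probability at least about $\theta/\pi$. This holds at every scale down to $\gamma^H$, with no density or margin assumption and no arithmetic condition on the discount factor $\gamma$. Consequently, $N$ noiseless comparisons determine a $k$-dimensional reward, and a near-optimal policy, with error $O(k/N+\gamma^H)$. The constant $1/\pi$ and the rate $k/N$ are optimal. For short effective horizons, we show that no algorithm attains this rate.

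## 1. Introduction

Reinforcement learning from human feedback (RLHF) infers a reward function from comparisons of trajectories. Most guarantees for the offline problem concern maximum likelihood estimation under a known preference model, such as the Bradley–Terry–Luce (BTL) model (Zhu et al., 2023; Zhan et al., 2023). The model converts choice frequencies into return differences, which gives an error of order $\sqrt{k/N}$ for $k$ parameters and $N$ queries.

Kim et al. (2024) dispense with the model. They turn each comparison into a linear constraint on the discounted return and keep the resulting polyhedron of rewards. In their experiment with a greedy evaluator, this polyhedron yields good policies. Their theory, however, concerns only the prediction of future comparisons.

There is reason to doubt that more can be said. Consider three actions with rewards $(1,x,0)$ and undiscounted trajectories of length $H$. All $x\in(0,1/H)$ induce the same ranking, so no number of greedy comparisons separates them. More generally, Ge et al. (2024) show that linear utilities cannot be estimated from noiseless comparisons under arbitrary query distributions.

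Positive results therefore assume that the queries are rich enough. Jourdan et al. (2025) obtain a $1/N$ rate for continuous distributions under identifiability and positive-density conditions. Kallus (2025) allows an unknown preference model, and assumes that rewards which explain the comparisons almost equally well are almost proportional. A finite Markov decision process (MDP) has finitely many trajectories of each length, so there is no density to appeal to.

We ask whether the discount factor alone makes the ordinal constraints of the LP determine the reward, and at what rate. Our contributions are the following.

- We prove that the Gaussian formula "disagreement probability $=$ angle$/\pi$" is nearly a lower bound for discounted returns, at all scales above $\gamma^H$ (Theorem 3.1). The proof rests on a one-sided local limit theorem obtained from an entropy inequality.
- We give the LP an optimality guarantee that is valid for every preference model. For a greedy evaluator the error is $O(k/N+\gamma^H)$, with no logarithmic factor (Theorem 4.1 and Corollary 4.2).
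- We show that $k/N$ is optimal for both the reward and the policy (Proposition 4.3).
- We show that a long effective horizon is necessary. For bandits, the condition in Theorem 3.1 is sharp up to a constant (Proposition 5.1).

Appendix A discusses further literature and the origins of our tools.

## 2. Preliminaries

### 2.1. MDP and Sampling Chain

Consider a finite MDP $(S,A,P,\gamma,\mu_0)$. Under a stationary sampling policy $\pi_b$, the pairs $Z_t=(s_t,a_t)$ form a Markov chain with kernel $Q$. We assume that $Q$ is irreducible and aperiodic, with stationary law $\nu$. Its mixing is measured by
$$\beta_j=\max_{z,z'}\|Q^j(z,\cdot)-Q^j(z',\cdot)\|_{\rm TV},\qquad \tau=\sum_{j\ge0}\beta_j\ge1 .$$
Since $\beta_j$ is non-increasing, $\beta_j\le\tau/j$.

For $f:S\times A\to\mathbb R$, let $\operatorname{sp}(f)=\max f-\min f$, $\bar f=f-\nu f$ and $g_f=\sum_{j\ge0}Q^j\bar f$. Then $\bar f=g_f-Qg_f$ and $\operatorname{sp}(g_f)\le\tau\operatorname{sp}(f)$. The asymptotic variance of $f$ is
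$$\sigma^2(f)=\mathbb E_\nu\big[(g_f(Z_1)-Qg_f(Z_0))^2\big].$$

Rewards lie in a linear space $\mathcal F$ of dimension $k\ge2$, **on which we assume that $\sigma$ is a norm**. This norm is Euclidean, and $\angle(r,r')$ denotes its angle. Define
$$L=\max_{f\in\mathcal F\setminus\{0\}}\frac{\operatorname{sp}(f)^2}{\sigma^2(f)},\qquad \Lambda=\frac1{(1-\gamma)\,\tau^3L}.$$
We call $\Lambda$ the *patience*. For a fixed chain and class, $\Lambda\to\infty$ as $\gamma\to1$. Note that $\tau^2L\ge1$, because $\sigma(f)\le\operatorname{sp}(g_f)$.

Constants affect neither comparisons nor policies, so the tabular class is $\mathcal F=\{f:\mathbf 1^\top f=0\}$. It satisfies the assumption whenever $P$ and $\pi_b$ have full support. For an $n$-armed bandit with uniform sampling, $\tau=1$ and $L=2n$.

### 2.2. Offline RLHF and Its LP Formulation

A query consists of two independent trajectories of length $H$. Each is encoded as $\psi=\sum_{t<H}\gamma^te_{Z_t}$, and we write $\Delta=\psi^1-\psi^2$.

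The true reward $r^*\in\mathcal F\setminus\{0\}$ satisfies $\operatorname{sp}(r^*)\le2$. The evaluator prefers the first trajectory with probability $\Phi(r^{*\top}\Delta)$. Here $\Phi$ is unknown, non-decreasing, and satisfies $\Phi(x)+\Phi(-x)=1$. The evaluator is *greedy* if $\Phi(x)=1$ for all $x>0$.

Let $W=\pm\Delta$ be the winner's vector minus the loser's. Given $N$ independent queries, the solution set of Kim et al. (2024), restricted to $\mathcal F$, is
$$\hat{\mathcal R}_{\rm HF}(\epsilon_r)=\{r\in\mathcal F:\ \|r\|_\infty\le1,\ \ r^\top W_i\ge-\epsilon_r\ \text{ for all } i\le N\}.$$
For nonzero $f\in\mathcal F$, the standardized return difference is $\Delta_f=\sqrt{1-\gamma^2}\,f^\top\Delta/\sigma(f)$.

## 3. From Rankings to Rewards

### 3.1. A Disagreement Inequality at All Scales

**Theorem 3.1.** *For every $\zeta\in(0,1/3)$ there is a constant $C_\zeta\ge1$, depending only on $\zeta$, with the following property. If $\Lambda\ge C_\zeta$, then all nonzero $r,r'\in\mathcal F$ with $\theta=\angle(r,r')\ge C_\zeta\gamma^H$ satisfy*
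$$\mathbb P\big(\Delta_r>\zeta\theta,\ \ \Delta_{r'}<-\zeta\theta\big)\ \ge\ (1-3\zeta)\,\frac{\theta}{2\pi}.$$

*Proof.* See Appendix D.

Exchanging the two trajectories shows that $r$ and $r'$ disagree with probability at least $(1-3\zeta)\theta/\pi$.

**Optimality of the constant.** No query distribution achieves a constant larger than $1/\pi$. Cut a half great circle into $K$ arcs of angle $\theta=\pi/K$. For each $\Delta$, the map $f\mapsto f^\top\Delta$ has strictly opposite signs at the endpoints of at most one arc. Hence the endpoints of some arc disagree with probability at most $1/K=\theta/\pi$.

**Comparison with the central limit theorem.** A Gaussian approximation gives the disagreement probability up to an additive error that depends on $\Lambda$. For a fixed MDP and discount factor, that error does not shrink with $N$ or $H$. The error in Theorem 3.1 is multiplicative, which is what estimation requires.

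### 3.2. A One-Sided Local Limit Theorem

Limits in this subsection are taken along an arbitrary sequence of instances with $\Lambda\to\infty$, so that $\gamma\to1$. The MDP, its size and the law of $Z_0$ may all vary. Each instance carries a $\sigma$-orthonormal pair $r,u\in\mathcal F$. Define
$$(X_m,Y_m)=\sqrt{1-\gamma^2}\sum_{t<m}\gamma^t\big(\bar r(Z_t),\bar u(Z_t)\big),\qquad (X,Y)=(X_\infty,Y_\infty).$$
Let $(X^{(m)},Y^{(m)})$ be the same infinite sums for the shifted chain $(Z_{m+t})_{t\ge0}$. Then
$$(X,Y)=(X_m,Y_m)+\gamma^m(X^{(m)},Y^{(m)}).\tag{1}$$
We write $G,G',G''$ for independent standard Gaussians, $\mathcal G_m$ for the $\sigma$-field of $Z_0,\dots,Z_m$, and $\mathrm{MI}$ for mutual information in nats.

**Lemma 3.2.** *If $\gamma^m\to\rho\in[0,1)$, with $m=\infty$ allowed, then $(X_m,Y_m)$ converges in law to $\sqrt{1-\rho^2}\,(G,G')$. Probabilities of rectangles converge uniformly in the rectangle and in $Z_0$.*

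*Proof.* See Appendix B.

The fine digits of $X$ could in principle encode the whole trajectory, and with it $Y$. This does happen for small $\gamma$. The next lemma limits what the digits can reveal.

**Lemma 3.3.** *In any instance with $Z_0\sim\nu$, we have $\mathrm{MI}(Z_1,\dots,Z_m;X\mid Z_0)\le m\log(1/\gamma)$.*

*Proof.* See Appendix C.

In the Gaussian limit, a coarse observation of $X$ already carries this much information about $X_m$. The fine digits therefore reveal almost nothing further about the first $m$ steps.

**Lemma 3.4.** *For every bounded interval $I$, we have $\mathbb E\,|\mathbb P(Y\in I\mid X)-\mathbb P(G\in I)|\to0$.*

*Proof.* See Appendix C.

Finally, the two trajectories of a query are independent and identically distributed. By Cauchy–Schwarz, irregularity in the law of $X$ can only make near-ties more frequent.

**Lemma 3.5.** *Suppose that $\theta\to0$ and $\gamma^H/\theta\to0$. Then every open $O\subset\mathbb R^2$ satisfies*
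$$\liminf\ \frac1\theta\,\mathbb P\big((\Delta_r/\theta,\Delta_u)\in O\big)\ \ge\ \frac1{4\pi}\int_Oe^{-y^2/4}\,dx\,dy .$$

*Proof.* See Appendix D.

## 4. Optimality Guarantee for Offline RLHF

### 4.1. Reward and Policy Error

For a greedy evaluator, $\hat{\mathcal R}_{\rm HF}(0)$ contains a positive multiple of $r^*$. Fix a basis of $\mathcal F$, and take the lexicographically largest and smallest points of this polytope. At least one of them is nonzero; call it $\hat r_{\rm LP}$. It is found by solving at most $2k$ LPs. Let $C_0=C_{1/15}$.

**Theorem 4.1.** *Let $\Lambda\ge C_0$ and $N\ge2k$. Each of the following holds with probability at least $1-\delta$.*

*(a) For any $\Phi$, simultaneously for all $\epsilon_r\ge0$ and all nonzero $\hat r\in\hat{\mathcal R}_{\rm HF}(\epsilon_r)$,*
$$\angle(\hat r,r^*)\le\max\Big\{C\,\frac{k\log N+\log(1/\delta)}N,\ \ C_0\gamma^H,\ \ \frac{15\,\epsilon_r\sqrt{1-\gamma^2}}{\sigma(\hat r)}\Big\},$$
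*where $C$ is an absolute constant.*

*(b) For a greedy evaluator,*
$$\angle(\hat r_{\rm LP},r^*)\le\max\Big\{16\,\frac{k\log4+\log(2/\delta)}N,\ \ C_0\gamma^H\Big\}.$$

*Proof.* See Appendix E.

Let $D$ be any set of normalized discounted occupancy measures $d$ with $\sum_zd(z)^2/\nu(z)\le B$. The choice $B=1/\min_z\nu(z)$ covers all policies.

**Corollary 4.2.** *Let $\Lambda\ge1$ and $\hat r\in\mathcal F\setminus\{0\}$. If $\hat d$ maximizes $\hat r^\top d$ over $D$, then*
$$r^{*\top}(d-\hat d)\le3\sqrt{2\tau B}\ \angle(\hat r,r^*)\qquad\text{for all } d\in D.$$
*In the setting of Theorem 4.1(b), the suboptimality is therefore $O\big(\sqrt{\tau B}\,\big(\tfrac{k+\log(1/\delta)}N+\gamma^H\big)\big)$.*

*Proof.* See Appendix E.

**Sample complexity.** For tabular rewards and a greedy evaluator, angular error $\epsilon$ is reached with $O(|S||A|/\epsilon)$ comparisons of length $O(\log(1/\epsilon)/(1-\gamma))$. Once $\Lambda\ge C_0$, the number of comparisons does not depend on $\gamma$, $\tau$ or $L$.

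**Noisy evaluators.** In part (a), noise enters only through the slack needed to keep a non-degenerate reward feasible. Under BTL with $\|r^*\|_\infty\le1$, the slack $\log(N/\delta)$ suffices with probability $1-\delta$. The resulting error term is small for patient evaluators, but it does not vanish as $N$ grows.

That term disappears if one instead minimizes the number of mispredicted labels over nonzero $r\in\mathcal F$, which is no longer an LP. The classifier defined by $r^*$ is Bayes optimal, so the VC bound gives excess risk $O(\sqrt{(k+\log(1/\delta))/N})$. By Theorem 3.1, a reward at angle $\theta\ge C_0\gamma^H$ from $r^*$ has excess risk at least
$$\frac\theta4\Big(2\Phi\Big(\frac{\theta\,\sigma(r^*)}{15\sqrt{1-\gamma^2}}\Big)-1\Big).$$
This estimator is thus consistent as $N,H\to\infty$ whenever $\Phi(x)>1/2$ for all $x>0$.

### 4.2. Lower Bounds

**Proposition 4.3.** *Let the evaluator be greedy and let $N\ge k$.*

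*(a) In every instance and for every estimator, some $r^*$ gives $\angle(\hat r,r^*)>(k-1)/(2eN)$ with probability at least $1/2$.*

*(b) For all $\gamma$ and $H$, there is an instance with $\tau=1$, $L\le4(k+2)$, and $B=2$ for all policies, in which every learner has expected suboptimality at least $(k-1)/(400N)$ for some $r^*$.*

*Proof.* See Appendix F.

## 5. Necessity of a Long Effective Horizon

Consider a bandit with $n\ge3$ arms, uniform sampling, tabular rewards and a greedy evaluator. Here $\Lambda=1/(2n(1-\gamma))$, so our results apply when $1/(1-\gamma)\ge2C_0n$.

For $x\in[1/2,1]$, let $r_x$ be the centered version of $e_1+xe_2$. The Gram matrix of the centered vectors $e_1,e_2$ has condition number at most $3$. Hence $\angle(r_x,r_{x'})$ is comparable to $|x-x'|$, with absolute constants.

**Proposition 5.1.** *The following hold for every $H$.*

*(a) The rewards $r_{1/2}$ and $r_1$ disagree with probability at most $18\Lambda$.*

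*(b) If $\log(1/\gamma)>4\log(en)/n$, there are $c>0$ and $\alpha<1$, depending only on $n$ and $\gamma$, such that for every $N$ and every estimator, some $r^*$ gives $\angle(\hat r,r^*)\ge cN^{-\alpha}$ with probability at least $1/4$.*

*Proof.* See Appendix G.

By part (a), Theorem 3.1 fails when $\Lambda$ is below an absolute constant. By part (b), the $1/N$ rate itself is lost when the effective horizon is below order $n/\log n$, however long the trajectories are.

## 6. Conclusion

For a patient evaluator, discounting lets ordinal comparisons determine the reward up to scale. With noiseless labels and long trajectories, the LP does so at the best possible rate.

Three limitations remain. The constant $C_\zeta$ comes from a limiting argument and is not explicit. Some floor in $H$ is unavoidable, but we do not claim that $\gamma^H$ is the smallest one. Finally, our assumption on $\mathcal F$ excludes shaping terms that telescope along every trajectory, such as those in the full tabular class of a deterministic MDP with several states.

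## A. Related Work

**Identification from ordinal data.** Skalse et al. (2023) describe the reward transformations that preserve noiseless comparisons in the infinite-data limit. Minimizing mispredictions is the maximum score method, whose classical identification theory uses a continuously distributed regressor (Manski, 1985). Balcan and Long (2013) bound disagreement below by angle for isotropic log-concave distributions. Theorem 3.1 is a counterpart for the atomic distributions generated by an MDP. Jourdan and Flammarion (2026) extend the fast rates of Jourdan et al. (2025) to deterministic quality labels, again under geometric conditions.

**Discounted sums.** The discounted central limit theorem goes back to Gerber (1971), and Lemma 3.2 is a routine uniform version for Markov chains. The law of $X$ generalizes Bernoulli convolutions, whose regularity depends on the arithmetic of $\gamma$ (Erdős, 1939). Lemma 3.3 is a form of the known bound of projection entropy by the Lyapunov exponent (Feng and Hu, 2009). We prove it by Gaussian smoothing, a device used in this area by Breuillard and Varjú (2020). We are not aware of earlier versions of Lemmas 3.4 and 3.5.

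**Learning half-spaces.** The block argument for Theorem 4.1(b) is the stable compression argument of Bousquet et al. (2020). Proposition 4.3(a) uses the counting argument of Long (1995).

## B. Proof of Lemma 3.2

By the Cramér–Wold device, it suffices to treat one combination $f$ of $r$ and $u$ with $\sigma(f)=1$. Let $g=g_f$, so that $\operatorname{sp}(g)^2\le\tau^2L$. The martingale differences $D_t=g(Z_{t+1})-Qg(Z_t)$ satisfy
$$\bar f(Z_t)=D_t+g(Z_t)-g(Z_{t+1}).$$
The sum $\sum_{t<m}\gamma^t(g(Z_t)-g(Z_{t+1}))$ equals $g(Z_0)$ minus a convex combination of values of $g$. After multiplication by $\sqrt{1-\gamma^2}$, this sum and each $\gamma^tD_t$ are at most $\sqrt{2/\Lambda}$ in absolute value.

Let $v(z)=\mathbb E[D_0^2\mid Z_0=z]$. Then $0\le v\le\tau^2L$ and $\nu v=1$. The predictable variance of the martingale part is $V=(1-\gamma^2)\sum_{t<m}\gamma^{2t}v(Z_t)$. We have
$$|\mathbb Ev(Z_t)-1|\le\tau^2L\beta_t,\qquad \operatorname{Cov}\big(v(Z_t),v(Z_{t+j})\big)\le\tau^2L\beta_j\,\mathbb Ev(Z_t).$$
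Summing gives $|\mathbb EV-(1-\gamma^{2m})|\le2/\Lambda$ and $\operatorname{Var}V\le4\,\mathbb EV/\Lambda$. Thus $V\to1-\rho^2$ in probability.

A martingale array with uniformly vanishing increments, whose predictable variance converges in probability to a constant, is asymptotically Gaussian with that variance (Hall and Heyde, 1980, Corollary 3.1). If $m=\infty$, first truncate each sum so that its remainder is uniformly $o(1)$.

The convergence is uniform over rectangles because the limiting distribution function is continuous. It is uniform in $Z_0$ because the sequence of starting points was arbitrary. ∎

## C. Proofs of Lemmas 3.3 and 3.4

**Proof of Lemma 3.3.** Take $G$ independent of the chain. For $w>0$, let $h(w)$ be the differential entropy of $X+wG$ given $Z_0$. It is finite because $X$ is bounded. It is non-decreasing because adding independent noise cannot reduce entropy.

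By (1) and the Markov property, the entropy of $X+wG$ given $\mathcal G_m$ equals that of $\gamma^m(X^{(m)}+w\gamma^{-m}G)$ given $Z_m$. By stationarity, this is $h(w\gamma^{-m})+m\log\gamma$. Hence
$$\mathrm{MI}(Z_1,\dots,Z_m;X+wG\mid Z_0)=h(w)-h(w\gamma^{-m})+m\log(1/\gamma)\le m\log(1/\gamma).$$
Let $w\downarrow0$, and use the lower semicontinuity of mutual information under weak convergence. ∎

**Proof of Lemma 3.4.** We first treat a stationary start, and then reduce to that case.

*Step 1: $Z_0\sim\nu$.* Fix $\rho\in(0,1)$ and $\eta>0$. Put $\bar\rho=\sqrt{1-\rho^2}$, and choose $m$ with $\gamma^m\to\rho$. By Lemma 3.2, (1) and the Markov property, uniformly in $Z_0$,
$$(X_m,Y_m,X)\ \Rightarrow\ (\bar\rho G,\ \bar\rho G',\ \bar\rho G+\rho G'').$$
In the limit, the mutual information between the first two coordinates and the third is exactly $\log(1/\rho)$.

Fix finite partitions of $\mathbb R^2$ into rectangles and of $\mathbb R$ into intervals that retain all but $\eta$ of this information. Refine the first so that $\mathbb R\times I$ is a union of cells. Let $U$ be the cell of $(X_m,Y_m)$ and $U'$ the cell of $X$. The cell probabilities converge uniformly in $Z_0$, so
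$$\mathrm{MI}(U;U'\mid Z_0)\ge\log(1/\rho)-\eta-o(1).$$
Since $U$ is $\mathcal G_m$-measurable and $U'$ is a function of $X$, Lemma 3.3 gives
$$\mathrm{MI}(U;X\mid Z_0,U')=\mathrm{MI}(U;X\mid Z_0)-\mathrm{MI}(U;U'\mid Z_0)\le\eta+o(1).$$
The inequalities of Pinsker and Jensen now yield
$$\mathbb E\big|\mathbb P(Y_m\in I\mid Z_0,X)-\mathbb P(Y_m\in I\mid Z_0,U')\big|\le\sqrt{\eta/2}+o(1).$$
The second conditional probability tends to $\mathbb P(\bar\rho G\in I)$ in $L^1$. Indeed, $U'$ has a fixed finite range, and the last two limiting coordinates are independent.

Also $(Y_m,Y)\Rightarrow(\bar\rho G,\bar\rho G+\rho G')$. So the limiting probability that exactly one of $Y_m,Y$ lies in $I$ tends to zero with $\rho$. Letting $\eta,\rho\to0$ proves that $\nu e\to0$, where
$$e(z)=\mathbb E_z\big|\mathbb P_z(Y\in I\mid X)-\mathbb P(G\in I)\big|\in[0,1].$$

*Step 2: arbitrary $Z_0$.* Let $\ell=\lceil\tau\Lambda^{1/4}\rceil$. Then $\beta_\ell\to0$, $\gamma^\ell\to1$ and $|Y_\ell|\le\ell\sqrt{2(1-\gamma)L}\to0$. Hence $Y-Y^{(\ell)}\to0$ in probability. By Lemma 3.2, the events $\{Y\in I\}$ and $\{Y^{(\ell)}\in I\}$ differ with probability $o(1)$.

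The variable $X$ is determined by $\mathcal G_\ell$ and $X^{(\ell)}$. Jensen's inequality and the Markov property therefore give
$$\mathbb E\big|\mathbb P(Y^{(\ell)}\in I\mid X)-\mathbb P(G\in I)\big|\le\mathbb E\,e(Z_\ell)\le\nu e+\beta_\ell\to0.\qquad∎$$

## D. Proofs of Lemma 3.5 and Theorem 3.1

**Proof of Lemma 3.5.** Fix $a>0$ and put $b=a\theta$. Let $J=\lfloor X/b\rfloor$, $J_H=\lfloor X_H/b\rfloor$ and $p_j=\mathbb P(J=j)$. The proof has three steps.

*Step 1: neighboring bins have similar mass.* Fix $K\ge1$, and choose $m$ with $\gamma^m/b\to K$. This is possible because $b\to0$ and $\gamma\to1$. Put $x=X_m/b$. By (1) and Lemma 3.2, the distribution function of $X/b$ given $\mathcal G_m$ is uniformly within $o(1)$ of that of $x+KG$.

By tightness of $KG$, the conditional law of $J$ is within $o(1)$ of the law of $\lfloor x+KG\rfloor$ in $\ell^1$, uniformly in $x$. A unit shift changes the latter by at most $1/K$ in $\ell^1$. Since $K$ is arbitrary,
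$$\sum_j|p_{j+1}-p_j|\to0.\tag{2}$$

The same comparison gives $\limsup\mathbb P(\operatorname{dist}(X/b,\mathbb Z)\le\eta)=O(\eta)$. Moreover, $(X-X_H)/b=(\gamma^H/b)X^{(H)}\to0$ in probability. Hence $\mathbb P(J_H\ne J)\to0$. Similarly, $Y-Y_H\to0$ in probability.

*Step 2: counting near-ties.* For a bounded interval $I$ of positive length, let
$$p^I_j=\mathbb P(J_H=j,\ Y_H\in I)/\mathbb P(G\in I).$$
Since $J$ is a function of $X$, Lemma 3.4 and Step 1 give $\|p^I-p\|_1\to0$.

Fix an integer $i$ and two such intervals $I,I'$, and set $q_j=\min\{p^I_{j+i},p^{I'}_j\}$. By (2), $\|q-p\|_1\to0$. With $\varphi$ the standard Gaussian density, Cauchy–Schwarz gives
$$\sum_jp^I_{j+i}\,p^{I'}_j\ \ge\ \sum_jq_j^2\ \ge\ \frac{\big(\sum_jq_j\varphi(jb)\big)^2}{\sum_j\varphi(jb)^2}=(1+o(1))\,\frac b{2\sqrt\pi}.$$
The last step holds because $\mathbb E\varphi(Jb)$ and $b\sum_j\varphi(jb)^2$ both tend to $\int\varphi^2=1/(2\sqrt\pi)$. Marking the two trajectories by superscripts, we obtain
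$$\mathbb P\big(J^1_H-J^2_H=i,\ Y^1_H\in I,\ Y^2_H\in I'\big)\ge(1-o(1))\frac{a\theta}{2\sqrt\pi}\,\mathbb P(G\in I)\,\mathbb P(G\in I').\tag{3}$$

*Step 3: summation.* Let $I,I'$ range over a partition of $\mathbb R$ into intervals of length $a$. The events in (3) are disjoint. Since $(\Delta_r,\Delta_u)=(X_H^1-X_H^2,\,Y_H^1-Y_H^2)$, each event places $(\Delta_r/\theta,\Delta_u)$ in the box $[(i-1)a,(i+1)a]\times(I-I')$.

Sum (3) over the triples $(i,I,I')$ whose box lies in $O$, and then let $a\to0$. Applying Fatou's lemma at both stages gives the lower bound
$$\frac1{2\sqrt\pi}\int\mathbb P\big((x,G-G')\in O\big)\,dx=\frac1{4\pi}\int_Oe^{-y^2/4}\,dx\,dy.\qquad∎$$

**Proof of Theorem 3.1.** Suppose that the claim fails for some $\zeta$. Then there is a sequence of counterexamples with $\Lambda\to\infty$ and $\gamma^H/\theta\to0$. Normalize $r$ and $r'$, and write $r'=r\cos\theta+u\sin\theta$ with $r,u$ orthonormal. Pass to a subsequence along which $\theta\to\theta_0\in[0,\pi]$. Let $\mathcal E$ be the event in the theorem.

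*Case $\theta_0=0$.* In the coordinates $(x,y)=(\Delta_r/\theta,\Delta_u)$, the event $\mathcal E$ is
$$\{x>\zeta,\ \ x\cos\theta+y\,\theta^{-1}\sin\theta<-\zeta\}.$$
It eventually contains any compact subset of $\{\zeta<x<-y-\zeta\}$. Exhausting this region by relatively compact open sets, Lemma 3.5 gives
$$\liminf\frac{\mathbb P(\mathcal E)}\theta\ge\frac1{4\pi}\int_0^\infty(y-2\zeta)e^{-y^2/4}\,dy=\frac{1-\sqrt\pi\,\zeta}{2\pi}.$$

*Case $\theta_0>0$.* By Lemma 3.2, $(\Delta_r,\Delta_u)\Rightarrow\sqrt2\,(G,G')$. The radius $R$ of the limit satisfies $\mathbb E[1/R]=\sqrt\pi/2$. On the circle of radius $R>\zeta\theta_0$, the limiting open event has angular measure at least
$$\theta_0-2\arcsin(\zeta\theta_0/R)\ge\theta_0(1-\pi\zeta/R).$$
The right side is nonpositive for smaller $R$. The portmanteau theorem gives
$$\liminf\frac{\mathbb P(\mathcal E)}\theta\ge\frac{1-\pi^{3/2}\zeta/2}{2\pi}.$$

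Both $\sqrt\pi$ and $\pi^{3/2}/2$ are less than $3$, so each case is a contradiction. ∎

## E. Proofs of Theorem 4.1 and Corollary 4.2

**Proof of Theorem 4.1.** Fix a nonzero $r\in\mathcal F$ with $\theta=\angle(r,r^*)\ge C_0\gamma^H$. Apply Theorem 3.1 to $(r^*,r)$ with $\zeta=1/15$. Its event and the mirror image have total probability at least $0.8\,\theta/\pi>\theta/4$. On these events the label follows $r^*$ with probability at least $1/2$. Hence
$$\mathbb P\Big(r^\top W<-\frac{\theta\,\sigma(r)}{15\sqrt{1-\gamma^2}}\Big)\ge\frac\theta8,\tag{4}$$
and the bound improves to $\theta/4$ for a greedy evaluator.

(a) The sets $\{W:r^\top W<c\}$, with $r\in\mathcal F$ and $c\in\mathbb R$, have VC dimension at most $k+1$. By the $\epsilon$-net theorem (Blumer et al., 1989), with probability $1-\delta$, each such set of probability at least $C_1(k\log N+\log(1/\delta))/N$ contains some $W_i$. Take $C=8C_1$. If $\theta$ exceeds all three terms of the maximum, (4) gives an $i$ with $r^\top W_i<-\epsilon_r$. Thus $r\notin\hat{\mathcal R}_{\rm HF}(\epsilon_r)$.

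(b) Let $r^+$ be the lexicographic maximum. The set of $r\in\mathcal F$ with $\|r\|_\infty\le1$ that are lexicographically larger than $r^+$ is convex. It has no point in common with the intersection of the $N$ sample half-spaces, all of which contain $0$. By Helly's theorem, the same is true for some $k$ of these half-spaces. So $r^+$ is the lexicographic maximum for every subsample containing those $k$ queries.

Split the sample in advance into $2k$ blocks, each of size at least $N/(4k)$. Then $r^+$ is the solution for some union of $k$ blocks, and it satisfies the constraints of the other blocks.

For a fixed union, the remaining queries, at least $N/4$ of them, are independent of its solution $r$. The probability that $\mathbb P(r^\top W<0)>\epsilon$ and yet $r$ satisfies all of them is at most $e^{-\epsilon N/4}$. There are at most $4^k$ unions, and the same argument applies to the lexicographic minimum. With probability $1-\delta$, therefore, a fresh query satisfies
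$$\mathbb P(\hat r_{\rm LP}^\top W<0)\le4\,\frac{k\log4+\log(2/\delta)}N .$$
The greedy form of (4) finishes the proof. ∎

**Proof of Corollary 4.2.** Rescale $\hat r$ so that $\sigma(\hat r)=\sigma(r^*)$, and put $f=r^*-\hat r$. Then
$$\sigma(f)\le\sigma(r^*)\,\angle(\hat r,r^*),\qquad r^{*\top}(d-\hat d)\le\bar f^\top(d-\hat d).$$
Let $v(s)=\sum_a\pi_b(a|s)g_f(s,a)$. Since $Qg_f=Pv$,
$$\bar f=(g_f-v)+(v-\gamma Pv)-(1-\gamma)Pv .$$
We integrate each term against $d-\hat d$.

- By the law of total variance, $\nu[(g_f-v)^2]\le\sigma^2(f)$. By Cauchy–Schwarz, the first term contributes at most $2\sqrt B\,\sigma(f)$.
- The second term integrates to $(1-\gamma)\mu_0^\top v$ against every occupancy measure, so it contributes zero.
- The third term contributes at most $(1-\gamma)\tau\sqrt L\,\sigma(f)\le\sigma(f)$.

As $B\ge1$, the total is at most $3\sqrt B\,\sigma(f)$. Finally, with $g=g_{r^*}$,
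$$\sigma^2(r^*)=\nu[g^2]-\nu[(Qg)^2]\le2\operatorname{Cov}_\nu(r^*,g)\le\tfrac12\operatorname{sp}(r^*)\operatorname{sp}(g)\le2\tau.\qquad∎$$

## F. Proof of Proposition 4.3

(a) Draw the direction of $r^*$ uniformly from the $\sigma$-unit sphere. Condition on the queries, the tie-breaking coins and the estimator's randomness. Almost surely, the output then depends only on the cell containing $r^*$ in an arrangement of at most $N$ central hyperplanes.

There are at most $2\sum_{i<k}\binom{N-1}i\le2(eN/(k-1))^{k-1}$ cells. A cap of angular radius $\theta\le\pi/2$ has measure at most $\theta^{k-1}/2$. So the error is at most $\theta$ with probability at most $(eN\theta/(k-1))^{k-1}$. Take $\theta=(k-1)/(2eN)$.

(b) States $(i,\xi)$ are drawn independently at every step, including the first. Here $i$ is uniform on $\{1,\dots,k-1\}$, and $\xi$ is independent and uniform on a fine equally spaced grid from $-1$ to $1$. Actions $a=\pm1$ are sampled uniformly. Let $\mathcal F$ be spanned by $\xi$ and the functions $a\mathbf 1\{i=j\}$. These are orthogonal and $\operatorname{Var}\xi\ge1/3$, which gives the stated values of $\tau$, $L$ and $B$.

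Set $r^*=\xi/2+\epsilon a\omega_i$, where $\epsilon=(k-1)/(200N)$ and $\omega$ is uniform on $\{\pm1\}^{k-1}$. Then $r^{*\top}\Delta=x/2+\epsilon\,\omega^\top w$, with the independent quantities
$$x=\sum_{t<H}\gamma^t(\xi^1_t-\xi^2_t),\qquad w=\sum_{t<H}\gamma^t\big(a^1_te_{i^1_t}-a^2_te_{i^2_t}\big).$$
Given the query, Hoeffding's inequality shows that the label differs from $\operatorname{sign}x$ with probability at most $p=\exp(-x^2/(8\epsilon^2\|w\|^2))$. If $w=0$, set $p=\mathbf 1\{x=0\}$. The label's conditional entropy is at most $2\sqrt p$.

Suppose first that $\xi$ is uniform on $[-1,1]$, and put $s^2=\operatorname{Var}x$. Then $x$ is log-concave, so its density is at most $1/s$ (Lovász and Vempala, 2007, Lemma 5.5). Also $\mathbb E\|w\|^2=3s^2$. Thus
$$\mathbb E[2\sqrt p]\le8\sqrt\pi\,\epsilon\,\mathbb E\|w\|/s\le8\sqrt{3\pi}\,\epsilon<25\epsilon .$$
By weak convergence, the bound $25\epsilon$ persists on a sufficiently fine grid. The queries are independent of $\omega$, so the data carry at most $25N\epsilon=(k-1)/8$ nats about $\omega$.

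A learned policy guesses $\omega_j$ through its action at $(j,\xi)$, with $\xi$ drawn afresh. Let $\bar p$ be its average error probability and $h_2$ the binary entropy. Coordinatewise Fano gives $\log2-h_2(\bar p)\le1/8$, so $\bar p\ge1/4$. The expected suboptimality is $2\epsilon\bar p\ge\epsilon/2$. ∎

## G. Proof of Proposition 5.1

Let the *digit* $\xi_t\in\{-1,0,1\}^2$ consist of the first two coordinates of $e_{a^1_t}-e_{a^2_t}$. The digits are i.i.d. Writing $(U,V)=\sum_{t<H}\gamma^t\xi_t$, we have $r_x^\top\Delta=U+xV$.

(a) If all digits vanish, there is no disagreement. Otherwise, condition on the time $t_0$ of the first nonzero digit. This digit is $\pm(1,-1)$ with probability $1/(2n-3)\le1/n$. In every other case it contributes at least $\gamma^{t_0}/2$ in absolute value to both return differences, with the same sign.

The later digits contribute a vector of expected $\ell^1$ norm at most $4\gamma^{t_0}/(n(1-\gamma))$. By Markov's inequality, the disagreement probability is at most
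$$\frac1n+\frac8{n(1-\gamma)}\le18\Lambda .$$

(b) Put $\chi=\log(1/\gamma)$. A digit is a function of four Bernoulli$(1/n)$ variables, so its entropy $h$ is at most $4\log(en)/n<\chi$. Fix $\eta\in(0,1)$ with $h+\eta<(1-\eta)\chi$.

For large $m$, call a word of $m$ digits *typical* if its probability is at least $e^{-(h+\eta)m}$. There are at most $e^{(h+\eta)m}$ typical words. By Chernoff's bound, the other words have total probability exponentially small in $m$.

Suppose first that $H\ge m$. We claim that $\mathbb P(|V|\le\gamma^{\eta m})$ is also exponentially small. Choose $\ell$ with $\gamma^\ell\le1/4$, and put $j=\lfloor\eta m/\ell\rfloor$. Condition on all digits except those at times $0,\ell,\dots,(j-1)\ell$. Distinct choices of their second coordinates give values of $V$ separated by at least
$$\gamma^{(j-1)\ell}/3\ge\tfrac43\gamma^{\eta m}.$$
So at most two choices give $|V|\le\gamma^{\eta m}$. Each has probability at most $q^j$, for some $q<1$ depending only on $n$. This proves the claim.

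Call a query *regular* if its first $m$ digits are typical and $|V|>\gamma^{\eta m}$. It is irregular with probability at most $e^{-c'm}$, for some $c'>0$ and all large $m$. When $V\ne0$, the *root* of the query is $-U/V$. Two regular queries with the same first $m$ digits, and with roots in $[1/2,1]$, have roots within distance
$$w=4\gamma^{(1-\eta)m}/(1-\gamma).$$
Hence the regular roots in $[1/2,1]$ lie in at most $e^{(h+\eta)m}=o(1/w)$ intervals of length $w$.

If $H<m$, extend the digit sequence independently, and call a query regular if its first $m$ digits are typical. These digits determine the root, so the same conclusions hold.

For large $m$, at least $1/(8w)$ disjoint closed subintervals of $[1/2,1]$ of length $w$ contain no regular root. One of them, $[x,x+w]$, contains the root of a random query with probability at most $8we^{-c'm}$. On every other query, $r_x$ and $r_{x+w}$ give the same label distribution.

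If $N\le e^{c'm}/(16w)$, the two data distributions are therefore within total variation $1/2$. By Le Cam's two-point argument, every estimator errs by at least $\angle(r_x,r_{x+w})/2$ with probability at least $1/4$ under one of them. Taking the smallest admissible $m$ proves the claim, with
$$\alpha=\frac{(1-\eta)\chi}{(1-\eta)\chi+c'}<1.\qquad∎$$
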